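\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{A perturbation theorem for the random superposition of two deterministic bounded-degree graphs, with applications to block-cyclic and block-acyclic clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two graphs of bounded degree are superimposed after the nodes of one of them have been relabelled at random. Neither graph is drawn from a model. Suppose that the centred Hermitian adjacency matrix of the first graph has a delocalized leading eigenvector, whose eigenvalue lies $\gamma_1$ above the next one and $\gamma$ above all but a bounded number of the others. Let $d$ and $D$ bound the degrees of the two graphs; nothing else is assumed about the second. We give a polynomial-time algorithm that, with probability $1-\varepsilon$, returns a subspace of bounded dimension whose relative distance to the eigenvector is at most $\sqrt{D+4d}/\gamma+2d/(\gamma\gamma_1)+\varepsilon$. The operator norm of the perturbation, which governs the classical bounds and can equal $D$, is thus replaced by about $\sqrt D$. For large degrees, no algorithm improves on the resulting threshold $D\approx\gamma^2$. As a consequence, the blocks of a regular block-cycle with strong expansion can be recovered, up to a bounded list and a small error, under any randomly relabelled perturbation of degree $o(d^2)$. A similar result holds for block-acyclic graphs with equal degrees between all pairs of blocks. The constants in the algorithm are very large.\\

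\noindent\textbf{keywords:} Spectral clustering, directed graph, cyclic graph, acyclic graph, eigenvector perturbation, list recovery.
\end{abstract}

\section{Introduction}

The edges of a large network are rarely produced by a single mechanism. Some may follow a cycle of exchanges or a hierarchy, while others reflect geography or unrelated groups. One usually observes only their union. A method for detecting a pattern should therefore tolerate a perturbation that is large and has a structure of its own.

Van Lierde, Chow and Delvenne \cite{VCD} proposed spectral algorithms for two such patterns, block-cyclic and block-acyclic graphs. They emphasize that the graph carrying the pattern need not come from a stochastic blockmodel. In their first benchmark, they superimpose on it a second structured graph with independently chosen blocks. Their perturbation theorem is of first order, so it is informative only when the added edges are few compared with the original ones. This suggests the following question. \emph{If both graphs are deterministic and only their relative position is random, how large can the perturbation be?}

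Classical theory gives two answers that are far apart. Consider a signal with spectral gap $\gamma$ and a perturbing graph of degree $D$. The Davis--Kahan theorem \cite{DK} requires $D$ to be at most of order $\gamma$. For a random perturbing graph, the centred adjacency matrix has norm of order $\sqrt D$, and $D$ may be of order $\gamma^2$. Relabelling a fixed graph does not change its norm. A union of cliques, for instance, places a linear number of eigenvalues above that of the signal. Removing dense or clustered regions is not an option either, since the signal may consist of such regions.

In this paper we show that, for bounded degrees, the second answer holds for every randomly relabelled perturbation, provided that a bounded list of candidates is accepted as output. The signal must have a simple and delocalized leading eigenvector after centring. Both graphs may have irregular degrees and any number of short cycles. We also show that the threshold $D\approx\gamma^2$ is optimal for large degrees, including its constant. To our knowledge, no earlier guarantee at this scale allows both graphs to be deterministic. The algorithm uses convex programming and differs from those of \cite{VCD}. Its running time is polynomial for fixed parameters, but it is not intended for practical use.

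Section \ref{sec:related} reviews related work. Section \ref{sec:main} presents the main theorem and the algorithm. Sections \ref{sec:cyc} and \ref{sec:acyc} apply them to block-cyclic and block-acyclic graphs, and Section \ref{sec:lower} gives the lower bound. The proofs are in the appendix.

\section{Related work}\label{sec:related}

\subsection{Spectral clustering of directed graphs}
The algorithms of \cite{VCD} use complex eigenvectors of the transition matrix. Cucuringu, Li, Sun and Zanetti \cite{CLSZ} encode directions in a Hermitian matrix and analyse it in a directed blockmodel. Vadhan and Zhang \cite{VZ} use rotated Laplacians to find nearly periodic components. We use a Hermitian encoding of the same kind. In our setting the observed graph can be far from periodic, since most of its edges may belong to the perturbation.

\subsection{Recovery under perturbation}
For sparse stochastic blockmodels, recovery down to the Kesten--Stigum threshold survives a small linear number of adversarial edge changes \cite{DDNS,MRW}; see also \cite{HHMRS}. P\'ech\'e and Perchet \cite{PP} superimpose a particular random geometric graph on a blockmodel of growing degree. They leave other perturbations and the sparse regime open. In all these works the signal is random.

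The closest model is that of Makarychev, Makarychev and Vijayaraghavan \cite{MMV}, in which two arbitrary clusters are joined by edges with a permutation-invariant law. They find a balanced cut whose cost is a constant multiple of the number of these edges, plus $n\,\mathrm{polylog}\,n$. This is informative when the random edges are a small minority. Outliers of sums of unitarily invariant matrices are described in \cite{BBCF}; there the eigenvalue of interest must lie outside the bulk spectrum. Returning a list when noise outweighs the signal follows \cite{CSV}.

\subsection{Techniques}
Several of our ingredients have antecedents. The matrix $B$ below extends the Bethe Hessian \cite{SKZ} to graphs with short cycles, and its diagonal is chosen in the spirit of adaptive TAP equations \cite{OW}. We split nodes much as one splits local cutvertices \cite{Car}. Lemma \ref{lem:words} is an elementary form of freeness over the diagonal \cite{ACDGM}. Counting arguments for approximate eigenvectors of random graphs appear in \cite{BS}.

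\section{Recovery of the leading eigenvector}\label{sec:main}

\subsection{Main theorem}

\begin{definition}[Superposition]
A Hermitian $n\times n$ matrix is $(\Delta,d)$-sparse if its diagonal is zero and each row has at most $\Delta$ nonzero entries and squared Euclidean norm at most $d$. The superposition of $M$ and $N$ is the matrix
\[
A_{uv}=M_{uv}+N_{\pi(u)\pi(v)},
\]
where $\pi$ is a uniformly random permutation.
\end{definition}

Relabelling does not move the constant vector $\one$, so we work orthogonally to it. Let $J=I-\one\one^*/n$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $JMJ$ on $\one^\perp$, and let $x$ be an eigenvector for $\lambda_1$ with $\|x\|^2=n$.

\begin{theorem}\label{thm:main}
Fix positive constants $\Delta,d,D,\theta,\gamma,\gamma_1,\kappa,\varepsilon$ and an integer $r\ge1$, and put
\begin{equation}\label{eq:e}
\mathsf e=\frac{\sqrt{D+4d}}{\gamma}+\frac{2d}{\gamma\gamma_1}.
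\end{equation}
There are a constant $r_*$ and a polynomial-time algorithm with the following property for all large $n$. Let $N$ be any $(\Delta,D)$-sparse matrix, and let $M$ be any $(\Delta,d)$-sparse matrix such that
\begin{equation}\label{eq:hyp}
\lambda_1\ge\theta+\gamma,\qquad \lambda_{r+1}\le\theta,\qquad \lambda_1-\lambda_2\ge\gamma_1,\qquad \|x\|_1\ge\kappa n.
\end{equation}
Given their superposition $A$, the algorithm returns a subspace $\mathcal V\subseteq\mathbb C^n$ of dimension at most $r_*$ such that, with probability at least $1-\varepsilon$,
\[
\dist(x,\mathcal V)\le(\mathsf e+\varepsilon)\sqrt n .
\]
\end{theorem}

The algorithm depends on the constants, but it is not told which entries come from $M$. The error $\mathsf e$ does not involve $\Delta$, $r$ or $\kappa$. A single output vector cannot suffice, because $N$ may be a copy of $M$. The proof also allows the entries at which the two summands overlap to be replaced by any bounded values, so it covers unions of graphs as well as sums.

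The theorem is trivial when $\mathsf e\ge1$, and we assume $\mathsf e<1$ in its proof. Let $w_0$ be the larger root of $w+d/w=\gamma$. Then
\begin{equation}\label{eq:w0}
w_0\ge\gamma/2,\qquad w_0^2\ge\gamma^2-3d>d+D .
\end{equation}

\subsection{Ports and the matrix $B$}\label{sec:ports}
The following construction applies to any sparse Hermitian matrix $M$ and to the undirected graph of its nonzero entries. Let $g=2\lfloor\log\log n\rfloor+1$.

\begin{definition}[Ports]
Two edges at a node $u$ are linked if a cycle of length at most $g$ contains both. The ports of $u$ are the classes of the equivalence relation generated by these links. The port matrix has entry $\tilde M_{pq}=M_{uv}$ if the edge $uv$ lies in port $p$ of $u$ and in port $q$ of $v$, and is zero elsewhere.
\end{definition}

Empty ports may be added freely. A port is \emph{heavy} if the principal submatrix of $\tilde M$ on the ball of radius $(g-1)/2$ around it, in the graph of $\tilde M$, has an eigenvalue larger than $\theta$. We delete all edges at heavy ports and keep the notation $\tilde M$ for the result.

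Take $\omega$ in the interval $\mathcal I=[\theta+w_0,\sqrt{\Delta d}]$, and put
\[
w=\omega-\theta,\qquad s=w/\omega,\qquad \varphi(t)=1+\frac{1-t}{\max(t,s)} .
\]
Thus $\varphi(t)=1/t$ for $t\ge s$. By Lemma \ref{lem:one}, there is a unique real diagonal matrix $\Omega$ such that $\varphi(K)$ has unit diagonal, where $K=\Omega-\tilde M/\omega$. Let $E$ be the matrix that copies the value at a node to all its ports, and define
\begin{equation}\label{eq:B}
B=I+E^*(K-I)E .
\end{equation}
Let $S_{pq}=|\varphi(K)_{pq}|^2$ for $p\ne q$, let $S_{pp}=0$, and let $S_p=\sum_qS_{pq}$. For $y\in\mathbb C^n$ put $f=KEy$ and $m=Ey-f$. The \emph{excess} of $y$ at port $p$ is
\begin{equation}\label{eq:c}
c_p(y)=|m_p|^2-\sum_qS_{pq}|f_q|^2+(1-2S_p)\operatorname{Re}(m_p\overline{f_p}).
\end{equation}
It is linear in $yy^*$, which defines $c(X)$ for every matrix $X\succeq0$. For real weights $\xi$ on the ports, $\Xi(\xi)$ is the Hermitian matrix with $y^*\Xi(\xi)y=\ip{\xi}{c(y)}$. A subscript $A$ marks the objects built from the observed matrix, with $2\Delta$ ports at each node.

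\subsection{The algorithm}
Almost every port of $A$ contains edges of only one graph. For a suitable $\omega$, the equation $JB_Ay=0$ has an approximate solution correlated with $x$. It may also have an unbounded number of spurious solutions. We will show that, apart from a bounded number of directions, these have their excess on the ports of $N$, while the wanted solution has its excess on the ports of $M$. The algorithm learns weights $\xi$ that detect the first kind, and then excludes it.

Let $\psi(t)=1/\log\log(16/t)$. A matrix $X\succeq0$ is \emph{$(\Lambda,\eta)$-flat} if
\[
\sum_{u\in U}X_{uu}\le\big(\Lambda\psi(|U|/n)+\eta\big)n\quad\text{for every nonempty set $U$ of nodes}.
\]
Mixtures of spurious solutions are described by the convex set
\[
\mathcal X(B;\Lambda,\eta)=\{X\succeq0:\ X\text{ is $(\Lambda,\eta)$-flat},\ \tr(BXB)\le\eta n,\ \|X\|\le\eta n\}.
\]

\begin{algorithm}[ht]
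\caption{Recovery from a superposition}
\textbf{Input:} the matrix $A$;\\
\textbf{Parameters:} $\delta,\Lambda_*,\varepsilon_*$, pairs $(\Lambda_j,\varepsilon_j)$ for $0\le j\le j_*$, and a finite grid in $\mathcal I$;\\
\textit{Step 1:} Compute the ports of $A$ and delete the edges at heavy ports;\\
\textit{Step 2:} For each $\omega$ in the grid, compute $B_A$, $c_A$ and the spectral projection $\Psi$ of $B_A$ for the interval $[-\delta,\delta]$;\\
\textit{Step 3:} For each $\omega$ and $j$, find $\xi$ with entries in $[-1,1]$ minimizing
\[
\|\xi\|^2+\max_{X\in\mathcal X(B_A;\Lambda_j,\varepsilon_j)}\ip{\one-\xi}{c_A(X)};
\]
\textit{Step 4:} For each such $\xi$, find $X_*$ maximizing $\log\det(I+X/(\varepsilon_*n))$ over the $(\Lambda_*,\varepsilon_*)$-flat matrices $X\succeq0$ such that
\[
\tr(JB_AXB_AJ)\le\varepsilon_*n,\qquad \tr\big(\Psi\,\Xi_A(\xi)X\,\Xi_A(\xi)\Psi\big)\le\delta n;
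\]
\textbf{Output:} the span $\mathcal V$ of all eigenvectors of the matrices $X_*$ with eigenvalue above $\varepsilon_*n$.
\end{algorithm}

The parameters are constants, chosen in Appendix \ref{app:main}. Each $X_*$ has trace $O(n)$, so $\dim\mathcal V$ is bounded. All the optimization problems are convex, including the one for $\Omega$, and flatness is checked by sorting the diagonal. We analyse exact optimizers. The analysis tolerates errors $o(n)$ in the optimality conditions, so inverse-polynomial precision suffices and the running time is polynomial.

\section{Clustering of block-cyclic graphs}\label{sec:cyc}

In this section and the next, $G$ and $H$ are directed graphs without loops or pairs of opposite edges. Their total degrees are at most $d$ and $D$, and $W$ is the adjacency matrix of $G$. We observe the union of $G$ and a randomly relabelled copy of $H$. As in \cite{VCD}, a block-cycle has a membership function $\tau$ with values in $\{1,\dots,k\}$ that increases by $1$ modulo $k$ along every edge.

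\begin{corollary}\label{cor:cyc}
Let $G$ be a block-cycle with $k$ blocks. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $W+W^T$, and let $\chi\ge0$ be its leading eigenvector, with $\|\chi\|^2=n$. Assume that
\[
\mu_1\ge\theta+\gamma,\qquad\mu_{r+1}\le\theta,\qquad\mu_1-\mu_2\ge\gamma_1,\qquad\|\chi\|_1\ge\kappa n,
\]
and that $\chi$ has the same sum on every block. For every $H$ and large $n$, a randomized polynomial-time algorithm returns a bounded list of partitions such that, with probability at least $1-\varepsilon$:
\begin{enumerate}
\item for some partition in the list, the misclassified nodes satisfy $\sum\chi_u^2\le(2\mathsf e^2+\varepsilon)n$;
\item if $\chi=\one$, some partition in the list misclassifies at most $((1-1/k)\mathsf e+\varepsilon)n$ nodes.
\end{enumerate}
\end{corollary}

If all in-degrees and out-degrees equal $d/2$, then $\chi=\one$ and the conditions on $\chi$ hold. Suppose in addition that $G$ has strong expansion, in the sense that $\theta=o(d)$ and $\gamma_1$ is of order $d$ as $d$ grows. Then the list beats random guessing up to $D=(1-o(1))d^2$, and its error tends to zero when $D=o(d^2)$.

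\section{Clustering of block-acyclic graphs}\label{sec:acyc}

In a block-acyclic graph, $\tau$ increases strictly along every edge. In \cite{VCD}, such a graph is closed into a cycle by adding edges. Centring has a similar effect: it turns the skew-symmetric matrix of the complete acyclic pattern into a circulant matrix.

\begin{corollary}\label{cor:acyc}
Let $G$ be block-acyclic with $k\ge3$ blocks, and let each node have exactly $p$ neighbours in each other block, so that $d=(k-1)p$. Assume that $-i(W-W^T)$ has no eigenvalue above $\theta$ on the vectors that sum to zero on every block, where $0<\theta<p\cot(\pi/k)$. Define $\mathsf e$ by \eqref{eq:e} with
\[
\gamma=p\cot(\pi/k)-\theta,\qquad\gamma_1=\min\{\gamma,\ p\cot(\pi/k)-p\cot(2\pi/k)\}.
\]
For every $H$ and large $n$, a polynomial-time algorithm returns a bounded list of partitions. With probability at least $1-\varepsilon$, one of them misclassifies at most $(\mathsf e^2/\sin^2(\pi/k)+\varepsilon)n$ nodes.
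\end{corollary}

\section{Optimality of the threshold}\label{sec:lower}

Theorem \ref{thm:main} is informative whenever $\mathsf e<1$. The constant $1$ cannot be increased, even with unlimited running time.

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1)$ there are constants with $\mathsf e\le1+\eta$, and independent random matrices $M,N$ satisfying the assumptions of Theorem \ref{thm:main} with probability $1-o(1)$, for which the following holds. For every map from $A$ to a subspace $\mathcal V$ of bounded dimension,
\[
\mathbb P\big(\dist(x,\mathcal V)^2\le(1-\eta)n\big)\to0 .
\]
\end{theorem}

\section{Conclusion}

For graphs of bounded degree and a signal satisfying \eqref{eq:hyp}, a random relabelling is enough to replace the operator norm of a perturbation by its largest row norm. The price is a bounded list of answers. Neither graph needs independent edges or a locally tree-like structure. Our proof gives no useful bound on the size of the list, and it does not cover growing degrees or a multiple leading eigenvalue. These questions remain open, as does the design of a practical algorithm with the same threshold.

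\appendix
\section*{Appendix}

Until Appendix \ref{app:main}, $G$ and $H$ denote the graphs of $M$ and $N$. Subscripts $G$ and $H$ mark the objects of Section \ref{sec:ports} built from each matrix alone, with $\Delta$ ports at each node. A node $u$ has a \emph{$G$-name} $u$ and an \emph{$H$-name} $\pi(u)$, and we transport the objects of $H$ by $\pi$ without changing notation.

Asymptotic statements refer to an arbitrary sequence of instances and of values $\omega\in\mathcal I$, so they are uniform. For random quantities they hold in probability. Unless stated otherwise, $C$ depends only on $\Delta,d,D,\theta,\gamma,\gamma_1,\kappa,r$. Put
\[
\nu_G=\frac d{w_0^2-d},\qquad\nu_H=\frac D{w_0^2-D},\qquad\rho=\sqrt{\nu_G\nu_H}.
\]
By \eqref{eq:w0}, $\rho<1$.

\section{The construction for one graph}

\begin{lemma}\label{lem:one}
Let $d_p$ be the squared norm of row $p$ of $\tilde M$.
\begin{enumerate}
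\item[(a)] $\Omega$ exists and is unique. Moreover $1\le\Omega_{pp}\le1+d_p/(\omega w)$ and $S_p\le d_p/w^2$.
\item[(b)] Let primes denote the objects built from another pair $\tilde M',\omega'$ on the same ports, and let $\eta=\|\tilde M-\tilde M'\|_F+|\omega-\omega'|\sqrt n$. Then $\|K-K'\|_F+\|\varphi_\omega(K)-\varphi_{\omega'}(K')\|_F\le C\eta$.
\item[(c)] $\sum_pc_p(y)\ge\sum_u\big(1-\sum_{p\text{ at }u}S_p\big)|y_u|^2-y^*By$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A primitive $\Phi$ of $1-\varphi$ is strictly convex and tends to $+\infty$ in both directions. Hence $\tr\Phi(\Omega-\tilde M/\omega)$ has a unique critical point among diagonal matrices. Its gradient is the diagonal of $I-\varphi(K)$.

The spectral measure of $K$ at $p$ has mean $\Omega_{pp}$ and variance $d_p/\omega^2$. For this measure, $\int(\varphi-1)=0$ and $\int(\varphi-1)^2=S_p$. Therefore
\[
sS_p\le\int(\varphi(t)-1)(1-t)=\int(\varphi(t)-1)(\Omega_{pp}-t)\le\sqrt{S_pd_p}/\omega ,
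\]
which gives $S_p\le d_p/w^2$. Also $\Omega_{pp}-1=\int(\varphi(t)-1)(1-\max(t,s))$. This integrand lies between $0$ and $(\varphi(t)-1)(1-t)$, which gives the bounds on $\Omega_{pp}$.

(b) By (a), the spectra lie in a fixed interval. There $\varphi_\omega(t)$ is Lipschitz in $t$ and $\omega$, with slope in $t$ at most $-1/C$. Expanding in eigenbases of $K$ and $K'$ shows that $Y=\varphi_{\omega'}(K')-\varphi_\omega(K)$ satisfies $\|Y\|_F\le C(\|K-K'\|_F+\eta)$ and
\[
\|K-K'\|_F^2\le C\tr\big((K-K')Y\big)+C\eta\|K-K'\|_F .
\]
The diagonal of $Y$ vanishes, and the off-diagonal part of $K-K'$ has Frobenius norm at most $C\eta$. Thus $\|K-K'\|_F^2\le C\eta(\|K-K'\|_F+\eta)$, and (b) follows.

(c) For a port $p$ of $u$ we have $m_p+f_p=y_u$. Since $E^*m=(I-B)y$, summing \eqref{eq:c} gives
\[
\sum_pc_p(y)=y^*(I-B)y-\sum_u\sum_{p\text{ at }u}S_p\big(|y_u|^2-|m_p|^2\big).\qedhere
\]
\end{proof}

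We need one combinatorial fact.
\begin{itemize}
\item[(P)] Concatenate nontrivial simple paths of the port graph, passing at each junction to a different port of the same node. If the total length is at most $g$, the resulting walk visits no node twice.
\end{itemize}
Indeed, the walk is non-backtracking, so a shortest segment between two visits to a node would be a cycle of length at most $g$. Consecutive edges of this cycle share a port, as do its last and first edges. The segment would then be a closed part of a single simple path, which is impossible.

\begin{lemma}\label{lem:green}
There is a constant $c_0>0$ such that, for $\Gamma\in\{G,H\}$, the matrices
\[
R_\Gamma=\max(B_\Gamma,c_0)^{-1},\qquad T_\Gamma=R_\Gamma-I,\qquad Z_\Gamma=I-R_\Gamma B_\Gamma
\]
satisfy the following, uniformly in $u$. The maximum is applied to the eigenvalues.
\begin{enumerate}
\item[(a)] $\|Z_\Gamma e_u\|=o(1)$, and $Z_\Gamma$ has rank $o(n)$.
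\item[(b)] $(T_\Gamma)_{uu}=o(1)$ and $\|T_\Gamma e_u\|^2\le\nu_\Gamma+o(1)$.
\item[(c)] $\|c_\Gamma(R_\Gamma e_u)\|_1=o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take any sequence of roots $u$. Pass to a subsequence along which $\omega$ and all rooted balls converge, together with their ports, entries and values of $\Omega$. By polynomial approximation, the columns of continuous functions of $K$ and $B$ converge in $\ell^2$. It is therefore enough to prove in the limit that $B\succeq2c_0$ and that (b) and (c) hold exactly. The rank bound then follows by summing over $u$ the spectral mass of $(-\infty,c_0]$ at $u$.

In the limit, the deletion of heavy ports gives $\tilde M\preceq\theta$. Hence $K\succeq s$, and $K^{-1}=\varphi(K)$ has unit diagonal. Call the components of the port graph \emph{pieces}. By (P), the incidence graph of nodes and pieces is a tree, which we root at $u$. Each piece has one parent port, and each node other than $u$ is a child of exactly one piece. By Lemma \ref{lem:one}, the sum of $S_p$ over the ports of a node is at most $\beta=\nu_\Gamma/(1+\nu_\Gamma)<1$.

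Put $\eta=s(1-\beta)/2$. For a piece with parent port $p$, let $\eta_p=\eta S_p/(1-\eta/s)<1$. Let $Y$ be diagonal, with entry $1-\eta_p$ at $p$ and $\eta$ at the other ports of the piece. The block of $Y^{-1}-K^{-1}$ on the other ports is at least $1/\eta-1/s$. Its Schur complement at $p$ is thus at least $\eta_p-S_p/(1/\eta-1/s)=0$. So $K\succeq Y$ on the piece. Summing over pieces in \eqref{eq:B} gives
\[
B\succeq\eta-\frac{\eta\beta}{1-\eta/s}=\eta\,\frac{1-\beta}{1+\beta},
\]
which is bounded below by a constant $2c_0>0$.

Now define $y$ recursively by $y_u=1$ and by $Ey=y_vK^{-1}e_p$ on each piece whose parent port $p$ is at node $v$. Generation $j$ has squared norm at most $\beta^j$, so $\|y-e_u\|^2\le\nu_\Gamma$. On each piece, $f=y_ve_p$, while $m$ vanishes at $p$ and equals $Ey$ elsewhere. Hence $By=y-E^*m=e_u$, so $y=B^{-1}e_u$. The same description of $f$ and $m$ shows that \eqref{eq:c} vanishes at every port.
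\end{proof}

The deletion hardly affects $G$. By (P), a ball of radius $(g-1)/2$ in the original port graph maps injectively into $G$. Its image is an induced subgraph, because an additional edge would close a cycle of length at most $g$ and so belong to the same ports. By interlacing, $M$ has at most $r+1$ eigenvalues above $\theta$. There are therefore no $r+2$ heavy ports whose balls have disjoint, non-adjacent images, and only $\Delta^{O(g)}=n^{o(1)}$ edges are deleted. Writing $M^\flat$ for what remains of $M$, Lemma \ref{lem:one} gives
\begin{equation}\label{eq:BG}
\omega B_G=\omega I+\sigma_\omega-M^\flat,\qquad\text{with $\sigma_\omega$ diagonal and }0\preceq\sigma_\omega\preceq d/w .
\end{equation}

\section{Two graphs in random position}

A \emph{field} $y$ is a matrix with one row $y_u$ for each node and with Frobenius norm $\|y\|=O(\sqrt n)$. Matrices act on fields from the left, and $c(y)=c(yy^*)$. We write $y\approx y'$ if $\|y-y'\|=o(\sqrt n)$. A field is
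\begin{itemize}
\item \emph{tight} if, for every $\eta>0$, it is within $\eta\sqrt n$ of a field with bounded rows, with probability $1-o(1)$;
\item \emph{spread} if the operator norm of $yy^*$ is $o(n)$;
\item \emph{$\Gamma$-white} if $\sum_{0<\dist_\Gamma(u,v)\le\ell}|\ip{y_u}{y_v}|=o(n)$ for every fixed $\ell$.
\end{itemize}
If $yy^*$ is $(\Lambda,o(1))$-flat, then $y$ is tight.

A matrix of bounded norm is \emph{$\Gamma$-local} if it is non-random when indexed by $\Gamma$-names, and can be approximated in operator norm, to any fixed accuracy, by matrices of bounded range in $\Gamma$. It is \emph{hollow} if its diagonal is uniformly $o(1)$. Sums, products, adjoints and diagonal parts of $\Gamma$-local matrices are $\Gamma$-local. By polynomial approximation, so are $R_\Gamma$, $Z_\Gamma$ and the hollow matrix $T_\Gamma$. Local matrices preserve tightness and spread. If $Q$ is $\Gamma$-local and $y$ is $\Gamma$-white, expanding the square for an approximation of bounded range gives
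\begin{equation}\label{eq:white}
\sum_u\Big|\,\|(Qy)_u\|^2-\sum_v|Q_{uv}|^2\|y_v\|^2\Big|=o(n).
\end{equation}

From now on, $B=B_G+B_H-I$ and $\Xi(\xi)=\Xi_G(\xi)+\Xi_H(\xi)$. We extend $c_H$ by zero to the ports of $G$. Weights $\xi$ always have bounded entries. Each matrix $\Xi(\xi)$ has bounded norm, boundedly many nonzero entries in each row, and Frobenius norm at most $C\|\xi\|$.

\begin{lemma}\label{lem:sep}
The ports of $A$ can be identified with those of $G$ and $H$ so that, for every tight field $y$ and uniformly in $\xi$,
\[
B_Ay\approx By,\qquad\Xi_A(\xi)y\approx\Xi(\xi)y .
\]
All but $o(n)$ rows of $A$ have squared norm at most $d+D$.
\end{lemma}

\begin{proof}
Consider the cycles of length at most $g$ that use both graphs, counting a common edge as a cycle of length two. Such a cycle consists of $j$ paths of each graph. There are at most $n^{2j}C^g$ choices for these paths, and their $2j$ endpoints are matched by $\pi$ with probability at most $(2/n)^{2j}$. So there are $n^{o(1)}$ such cycles, which proves the last claim.

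At distance more than $g$ from these cycles, the ports of $A$ and their heaviness are those of $G$ and $H$. Thus $\tilde A$ and $\tilde M\oplus\tilde N$ differ in $n^{o(1)}$ entries. By uniqueness of $\Omega$, the construction applied to $\tilde M\oplus\tilde N$ yields $B$ and $\Xi$. By Lemma \ref{lem:one}(b), the two matrices $K$ differ by $o(\sqrt n)$ in Frobenius norm, and the entries of the two matrices $S$ differ by $o(n)$ in total. Hence $B_A-B$ and $\Xi_A(\xi)-\Xi(\xi)$ have bounded norm, boundedly many nonzero entries in each row, and Frobenius norm $o(\sqrt n)$. The claim follows for bounded fields, and then for tight ones.
\end{proof}

\begin{lemma}\label{lem:words}
Let $y$ be a tight field that is non-random in $G$-names. Let $Q_1,\dots,Q_j$ be hollow, with $Q_i$ being $H$-local for odd $i$ and $G$-local for even $i$. We call $z=Q_j\cdots Q_1y$ a word of length $j$.
\begin{enumerate}
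\item[(a)] If $y$ is spread, then $z$ is $H$-white for even $j\ge0$ and $G$-white for odd $j$.
\item[(b)] If $y$ is a vector orthogonal to $\one$ and $j$ is odd, then $\ip z{y'}=o(n)$ for every tight vector $y'$ that is non-random in $G$-names.
\end{enumerate}
The same holds with $G$ and $H$ exchanged.
\end{lemma}

\begin{proof}
By approximation, we may assume that the $Q_i$ have zero diagonal and range $\ell$, and that $y,y'$ have bounded rows. Setting large rows to zero preserves spread, and in (b) we centre again afterwards.

A \emph{chain} is a sequence of nodes in which consecutive nodes are distinct and within distance $\ell$, alternately in the two graphs. A chain of fixed length is specified by its first node and one of boundedly many choices at each step. Reveal $\pi$ only along the chain. Each step determines one name of the next node. If that node is new, its other name is uniform among the unused names. Such a name is close to a previously revealed one with probability $O(1/n)$. Hence all nodes are new with probability $1-O(1/n)$.

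In (a), the sum defining whiteness is at most a constant times the sum of $|\ip{y_u}{y_v}|$ over chains of length $2j+1$ from $u$ to $v$ whose first and last steps are in $H$. The $G$-name of $v$ is uniform up to $O(1/n)$ in total variation. The expectation is therefore
\[
O\Big(1+\frac1n\sum_{u,v}|\ip{y_u}{y_v}|\Big)=O(1+\|yy^*\|_F)=o(n).
\]

In (b), expand $\ip z{y'}$ over chains that start at the factor $y'$. The coefficient of a chain is known before the $G$-name of its last node is revealed. As $y$ is centred, the expectation is $O(1)$. A transposition in $\pi$ changes the sum by $O(1)$, so Azuma's inequality completes the proof.
\end{proof}

\section{Decorrelation of all spread solutions}

Lemma \ref{lem:words} concerns fields chosen before $\pi$. The next lemma applies to solutions chosen after $\pi$. A correlation of the excluded kind would allow us to predict part of the permutation from too little information.

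\begin{lemma}\label{lem:key}
Let $y$ be a tight spread field, depending on $\pi$ in any way, with $By\approx0$. Put
\[
a=B_Hy,\qquad b=B_Gy,\qquad y_G=Z_Gy,\qquad y_H=Z_Hy .
\]
If $Q,Q'$ are $H$-local and $Q$ is hollow, then $q=Qa+Q'y_H$ satisfies $\sum_u|\ip{a_u}{q_u}|=o(n)$. The same holds with $(a,H)$ replaced by $(b,G)$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:split}
y=R_Ha+y_H=R_Gb+y_G\approx a+b .
\end{equation}
So $z=(a,b)$ satisfies $z\approx\mathcal Tz+(y_G,y_H)$, where $\mathcal T(a,b)=(T_Gb,T_Ha)$.

Suppose that the claim fails. By tightness, there is $\delta>0$ such that, along a subsequence and with probability at least $\delta$, at least $\delta n$ nodes are \emph{bad}:
\[
|\ip{a_u}{q_u}|>\delta,\qquad\|a_u\|,\|q_u\|\le1/\delta .
\]
We will choose constants $\eta,p,L,h$ in this order. In this proof, $C$ and $c$ may depend on $\delta$ and on the norm bounds for $y,Q,Q'$, but not on these four constants.

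\emph{Step 1: hiding part of $\pi$.} Put each node in a set $F$ with probability $p$, independently of $\pi$ and $y$. Let $P$ be the coordinate projection on $F$, acting on both halves of a pair. Let $\mathcal F$ be the information consisting of $F$ and of $\pi$ outside $F$. Given $\mathcal F$, the two sets of names of $F$ are matched uniformly.

Put $\mathcal T_0=(I-P)\mathcal T$ and $\mathcal O(a,b)=(T_Gb,Qa)$. Then
\[
z\approx\mathcal T_0z+Pz+(I-P)(y_G,y_H),\qquad(a,q)\approx\mathcal Oz+(y_G,Q'y_H).
\]
Iterating $L$ times gives
\begin{equation}\label{eq:unroll}
P(a,q)\approx YPz+Y'z+Y''(y_G,y_H),
\end{equation}
where $Y=\sum_{j<L}P\mathcal O\mathcal T_0^jP$ and $Y'=P\mathcal O\mathcal T_0^L$.

Index the halves of $z$ by $H$-names and $G$-names respectively. Index the halves of $P(a,q)$, and those of $(y_G,y_H)$, by $G$-names and $H$-names respectively. Then names are converted only at nodes outside $F$. Thus $Y,Y',Y''$ are determined by $\mathcal F$.

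\emph{Step 2: a subspace of small dimension.} Apply Lemma \ref{lem:words}(a) and \eqref{eq:white} to a field with orthonormal rows. By Lemma \ref{lem:green}(b), this gives $\|\mathcal O\mathcal T^j\|_F^2\le C\rho^jn+o(n)$.

Replace $T_G,T_H,Q$ by approximations of bounded range and zero diagonal. By the exposure argument of Lemma \ref{lem:words}, for all but $o(n)$ nodes $u$, the chains from $u$ with a given length and first graph have distinct endpoints, all different from $u$. Each entry in such a row of $\mathcal O\mathcal T^j$ is then a single product, and inserting projections can only remove it. Two distinct nodes both lie in $F$ with probability $p^2$. For fixed $L$ the approximation error is arbitrarily small, so the triangle inequality gives
\[
\mathbb E\|Y\|_F^2\le Cp^2n+o(n),\qquad\mathbb E\|Y'\|_F^2\le C\rho^Ln+o(n).
\]
Take $L$ with $\rho^L\le p^3$. By Markov's inequality, with probability at least $\delta/2$ the set $F$ contains at least $\delta pn/2$ bad nodes and
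\[
\|Y\|_F^2\le Cp^2n,\qquad\|Y'\|_F^2\le Cp^3n,\qquad\|Pz\|^2+\|P(a,q)\|^2\le Cpn .
\]
We work on this event. Let $\mathcal E$ be spanned by the left singular vectors of $Y$ with singular value above $\eta$, those of $Y'$ with singular value above $\eta\sqrt p$, and the range of $Y''(Z_G\oplus Z_H)$. This space is determined by $\mathcal F$. By Lemma \ref{lem:green}(a),
\begin{equation}\label{eq:dim}
\dim\mathcal E\le Cp^2n/\eta^2 .
\end{equation}
By \eqref{eq:unroll}, $P(a,q)$ is within $C\eta\sqrt{pn}$ of its columnwise projection on $\mathcal E$, outside an event of probability $o(1)$.

\emph{Step 3: predicting the matching.} Multiply the fields on the right by a Gaussian matrix with $h$ columns and entries of variance $1/h$. For vectors of norm at most $1/\delta$, an inner product changes by more than $\delta/8$ with probability at most $Ce^{-ch}$. We then call it distorted. For large $h$, Markov's inequality provides a matrix for which:
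\begin{itemize}
\item at most a quarter of the bad nodes in $F$ have $\ip{a_u}{a_u}$, $\ip{q_u}{q_u}$ or $\ip{a_u}{q_u}$ distorted;
\item at most $Ce^{-ch}n^2$ pairs of bad nodes have $\ip{a_u}{q_v}$ distorted;
\item the norm of $P(a,q)$ and its distance to its projection grow by a factor at most $3$.
\end{itemize}
Fix, as a function of $\mathcal F$, an $\eta\sqrt{pn}$-net of the ball of radius $C\sqrt{pn}$ in $\mathcal E^h$, with at most $(C/\eta)^{2h\dim\mathcal E}$ points. Some net point $(a',q')$ is within $C\eta\sqrt{pn}$ of the image of $P(a,q)$. It approximates all but $C\eta pn$ rows to within $\sqrt\eta$.

Let $F'$ consist of the bad nodes of $F$ that are undistorted and whose two rows are so approximated. For small $\eta$ we have $|F'|\ge\delta pn/4$. Let $\mathcal P$ be the set of pairs $(u,v)$, with $u$ a $G$-name and $v$ an $H$-name of a node in $F'$, such that $|\ip{a'_u}{q'_v}|>\delta/2$. For small $\eta$, the approximation changes these inner products by at most $\delta/8$. Hence $\mathcal P$ contains the pair of names of every node of $F'$. Also, every pair in $\mathcal P$ is distorted or has $|\ip{a_u}{q_v}|>\delta/4$. Since $a$ is spread, $\sum_{u,v}|\ip{a_u}{q_v}|^2=o(n^2)$, and so $|\mathcal P|\le Ce^{-ch}n^2$.

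\emph{Step 4: counting.} Given $\mathcal F$, the set $\mathcal P$ is specified by a net point and two sets of names. A uniform matching contains $t$ pairs from a fixed set $\mathcal P$ with probability at most $|\mathcal P|^t/(t!)^2$. Take $t=\lceil\delta pn/4\rceil$. By \eqref{eq:dim}, our event has probability at most
\[
o(1)+4^n\,(C/\eta)^{Chp^2n/\eta^2}\,\big(Ce^{-ch}/p^2\big)^{\delta pn/4}.
\]
Choose $p$ so small that the coefficient of $hn$ in the exponent is negative, and then choose $h$ large. The bound tends to zero, contradicting the lower bound $\delta/2$. The statement for $G$ is symmetric.
\end{proof}

\section{The spurious solutions are determined by the perturbation}

\begin{lemma}\label{lem:transfer}
There is a constant $C_1\ge1$ with the following property. For all $\Lambda,\eta>0$ there is $\eta'>0$ such that, for large $n$:
\begin{enumerate}
\item[(a)] With probability at least $1-\eta$, for every $X\in\mathcal X(B_A;\Lambda,\eta')$ there is $X'\in\mathcal X(B_H;C_1\Lambda,\eta)$ with $\|c_A(X)-c_H(X')\|_1\le\eta n$.
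\item[(b)] If $X'\in\mathcal X(B_H;\Lambda,\eta')$ is non-random in $H$-names, then with probability at least $1-\eta$ there is $X\in\mathcal X(B_A;C_1\Lambda,\eta)$ satisfying the same bound.
\end{enumerate}
\end{lemma}

\begin{proof}
If no $\eta'$ worked, there would be a sequence of counterexamples with $\eta'\to0$. We may therefore assume $\eta'=o(1)$.

(a) Let $X=yy^*$ be chosen after $\pi$. Then $y$ is tight and spread, and $By\approx0$ by Lemma \ref{lem:sep}. Apply Lemma \ref{lem:key}, with $Q$ or $Q'$ selecting for each node its $i$th neighbour within distance $\ell$. This shows that $a$ is $H$-white and that
\begin{equation}\label{eq:orth}
\sum_{\dist_H(u,v)\le\ell}|\ip{a_u}{(y_H)_v}|=o(n)\quad\text{for every }\ell .
\end{equation}
By \eqref{eq:white} and Lemma \ref{lem:green}(a), $B_Hy_H=Z_Ha\approx0$. In the same way, $b$ is $G$-white and $B_Gy_G\approx0$.

The field $y_G$ is tight and spread, and $M$ has at most $r+1$ eigenvalues above $\theta$. So \eqref{eq:BG} gives $\omega\ip{B_Gy_G}{y_G}\ge w\|y_G\|^2-o(n)$. Hence $y_G\approx0$.

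By Lemma \ref{lem:green}(c), the matrices $R_\Gamma\Xi_\Gamma(\xi)R_\Gamma$ are hollow, uniformly in $\xi$. They are also uniformly approximable by matrices of bounded range. Substituting \eqref{eq:split}, and using whiteness and \eqref{eq:orth}, we obtain uniformly in $\xi$
\[
\ip{\Xi_G(\xi)y}y=o(n),\qquad\ip{\Xi_H(\xi)y}y=\ip{\Xi_H(\xi)y_H}{y_H}+o(n).
\]
Together with Lemma \ref{lem:sep}, this gives
\begin{equation}\label{eq:core}
\|c_A(y)-c_H(Z_Hy)\|_1=o(n).
\end{equation}
Finally, \eqref{eq:orth} gives $\|y_u\|^2=\|(R_Ha)_u\|^2+\|(y_H)_u\|^2$, up to errors of total size $o(n)$. So $X'=y_Hy_H^*$ is $(\Lambda,o(1))$-flat and has the required properties.

(b) Write $X'=y'y'^*$, and consider the words $y',\ T_Gy',\ T_HT_Gy',\dots$. By Lemma \ref{lem:words}(a), they are alternately $G$-white and $H$-white. By \eqref{eq:white}, each step multiplies the vector of squared row norms by the matrix $(|(T_\Gamma)_{uv}|^2)$, up to an error $o(n)$ in $\ell^1$. The row and column sums of this matrix are at most $\nu_\Gamma+o(1)$. It therefore increases the sum of the $t$ largest entries by at most that factor, for every $t$. Hence the Gram matrix of the word of length $j$ is $(C\rho^j\Lambda,o(1))$-flat.

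Let $L\to\infty$ sufficiently slowly, and put
\[
b=\sum_{j<L}(T_HT_G)^jy',\qquad a=T_Gb,\qquad y=a+b=R_Gb\approx R_Ha+y'.
\]
Then $y$ is spread. The Cauchy--Schwarz inequality with weights $\rho^{j/2}$ shows that $yy^*$ is $(C_1\Lambda,o(1))$-flat. Applying \eqref{eq:white} to each word gives $Z_Gb\approx0$ and $Z_Ha\approx0$. Therefore $B_Gy\approx b$ and $B_Hy\approx a$, so that $By\approx0$, and also $Z_Hy\approx y'$. Now Lemma \ref{lem:sep} and \eqref{eq:core} show that $X=yy^*$ has the required properties.
\end{proof}

\section{The solution that carries the signal}

\begin{lemma}\label{lem:signal}
There is a constant $\Lambda_*$ with the following property. For every $\eta>0$, a sufficiently fine grid in $\mathcal I$ contains a point $\omega$, depending only on $M$, for which some random vector $y$ satisfies the following with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] $yy^*$ is $(\Lambda_*,\eta)$-flat and $\|JB_Ay\|^2\le\eta n$.
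\item[(b)] $\|y\|\ge(1-o(1))\sqrt n$ and $\dist(x,\mathbb Cy)\le(\mathsf e+o(1))\sqrt n$.
\item[(c)] For any given non-random weights $\xi^\circ$ in $[-1,1]$ supported on the ports of $H$, there is $v$ with $\|v\|\le C\sqrt n$ and $\Xi_A(\xi^\circ)y\approx B_Av$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A solution for $G$ alone.} The largest eigenvalue of $J(M-\sigma_\omega)J$ on $\one^\perp$ is continuous in $\omega$ and lies in $[\lambda_1-d/w,\lambda_1]$. It is at least $\omega$ when $\omega=\theta+w_0$, and at most $\omega$ when $\omega=\lambda_1$. So it equals $\omega$ at some $\omega_*\in\mathcal I$. Let $x_*\perp\one$ be a corresponding eigenvector, with $\|x_*\|^2=n$.

The other eigenvalues are at most $\lambda_1-\gamma_1$, so the gap is at least $\gamma_1-2d/\gamma>0$. Since $0\preceq\sigma_{\omega_*}\preceq2d/\gamma$, we have
\[
\big\|\big(J(M-\sigma_{\omega_*})J-\lambda_1+d/\gamma\big)x\big\|\le(d/\gamma)\sqrt n .
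\]
Consequently
\begin{equation}\label{eq:angle}
\sin\angle(x,x_*)\le\frac{d/\gamma}{\gamma_1-d/\gamma}\le\frac{2d}{\gamma\gamma_1}<1 .
\end{equation}
Because $\|x\|_1\ge\kappa n$, the vector $x$ is a bounded multiple of a spectral projection of $J\operatorname{sgn}(x)$. By \eqref{eq:angle}, $x_*$ is a bounded multiple of a spectral projection of $x$. Owing to the gaps, both projections are Lipschitz functions of matrices that are bounded on $\ell^\infty$. Polynomial approximation shows that $x_*$ is tight, uniformly over the instances.

By \eqref{eq:BG}, $JB_Gx_*\approx0$ at $\omega_*$. By Lemma \ref{lem:one}(b) and tightness, $\|JB_Gx_*\|^2\le\eta n/2$ at the nearest point $\omega$ of a fine grid. We use this $\omega$ from now on.

\emph{Extension to the superposition.} Consider words applied to $x_*$. Let $z$ be a finite sum of even words and $Q$ be $H$-local, or let $z$ be a finite sum of odd words and $Q$ be $G$-local. Lemma \ref{lem:words}(b), applied with the off-diagonal part of $Q^*Q$ as the middle factor, gives
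\begin{equation}\label{eq:col}
\|Qz\|^2\le\max_u\|Qe_u\|^2\,\|z\|^2+o(n).
\end{equation}
In particular, the alternating word of length $j$ in $T_H,T_G$ has squared norm at most $C\rho^jn+o(n)$. Let $L\to\infty$ sufficiently slowly, and put
\[
a=\sum_{j<L}(T_GT_H)^jx_*,\qquad b=T_Ha,\qquad y=a+b=R_Ha\approx x_*+R_Gb .
\]
By \eqref{eq:col}, $Z_Ha\approx0$ and $Z_Gb\approx0$. Hence $By\approx B_Gx_*$.

To approximate $y$ within $2^{-j}\sqrt n$, it suffices to keep $Cj$ words and to replace each Lipschitz function, including those defining $x_*$, by a polynomial of degree $e^{Cj}$. The resulting vector has entries at most $\exp(e^{Cj})$. So for every fixed $j\ge1$, with probability $1-o(1)$, all sets $U$ satisfy
\[
\sum_{u\in U}|y_u|^2\le2|U|\exp(2e^{Cj})+2\cdot4^{-j}n .
\]
Take $j$ to be a small multiple of $\log\log(16n/|U|)$, capped at a large constant depending on $\eta$. This proves flatness with $\Lambda_*$ independent of $\eta$. Lemma \ref{lem:sep} completes (a).

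Next, $a\approx x_*+T_Gb$. Lemma \ref{lem:words}(b) and \eqref{eq:col} give, up to $o(n)$,
\[
\ip y{x_*}=n,\qquad\|a\|^2\le n+\nu_G\|b\|^2,\qquad\|b\|^2\le\nu_H\|a\|^2,\qquad\|y\|^2\le(1+\nu_H)\|a\|^2 .
\]
Thus, up to $o(1)$,
\[
\sin^2\angle(y,x_*)\le1-\frac{1-\nu_G\nu_H}{1+\nu_H}=\frac D{w_0^2-d}\le\frac D{\gamma^2-4d}\le\frac{D+4d}{\gamma^2}.
\]
Together with \eqref{eq:angle}, this proves (b).

For (c), the matrix $Q=R_H\Xi_H(\xi^\circ)R_H$ is $H$-local and hollow. Put
\[
b'=\sum_{j<L}(T_HT_G)^jQa,\qquad a'=T_Gb',\qquad v=a'+b'=R_Gb' .
\]
Here $b'$ is a sum of odd words and $a'$ a sum of even words. By \eqref{eq:col} their terms decay geometrically. Hence $v$ is tight, $\|v\|\le C\sqrt n$, and $v\approx R_H(\Xi_H(\xi^\circ)y+a')$.

The columns of $Z_H\Xi_H(\xi^\circ)R_H$ have norm $o(1)$, by Lemma \ref{lem:green}(a) and locality. So \eqref{eq:col} gives $B_Hv\approx\Xi_H(\xi^\circ)y+a'$ and $B_Gv\approx b'$. Therefore $Bv\approx\Xi_H(\xi^\circ)y$, and Lemma \ref{lem:sep} gives (c).
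\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{Parameters.} Take $\Lambda_*$ from Lemma \ref{lem:signal}. Choose $\delta$ small in terms of $\varepsilon$, and then $\delta_1$ small in terms of $\delta$. Let $j_*=1+\lceil4\Delta/\delta_1\rceil$ and $\Lambda_j=C_1^j\Lambda_*/\delta$. Set $\varepsilon_{j_*}=\delta_1$. Going downwards, choose $\varepsilon_{j-1}\le\varepsilon_j$ by applying Lemma \ref{lem:transfer} with $\Lambda=\Lambda_{j-1}$ and $\eta=\varepsilon_j$. Take $\varepsilon_*\le\delta^3$ to be a sufficiently small multiple of $\delta\varepsilon_0$. Finally take the grid, $\omega$ and $y$ from Lemma \ref{lem:signal} with $\eta=\varepsilon_*$.

\emph{The learned weights nearly depend on $H$ alone.} Let $v_j$ be the value of the convex--concave game
\[
\min_\xi\ \max_{X\in\mathcal X(B_H;\Lambda_j,\varepsilon_j)}\ \|\xi\|^2+\ip{\one-\xi}{c_H(X)},
\]
where $\xi$ has entries in $[-1,1]$. These values are non-random, nondecreasing in $j$, and lie in $[0,2\Delta n]$. Hence some $j$ satisfies $v_{j+1}-v_{j-1}\le\delta_1n$.

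Let $(\xi^\circ,X^\circ)$ be a non-random saddle point at level $j-1$. The weights $\xi^\circ$ vanish on the ports of $G$. Let $\xi$ and $\hat v$ be the minimizer and the value of Step 3 for this $\omega$ and $j$. With probability at least $1-2\delta_1$, both parts of Lemma \ref{lem:transfer} apply. Part (a) gives $\hat v\le v_{j+1}+2\delta_1n$. Part (b), applied to $X^\circ$, and strong convexity give
\[
\hat v\ge\|\xi\|^2+\ip{\one-\xi}{c_H(X^\circ)}-2\delta_1n\ge v_{j-1}+\|\xi-\xi^\circ\|^2-2\delta_1n .
\]
Thus $\|\xi-\xi^\circ\|^2\le5\delta_1n$.

\emph{The signal is feasible in Step 4.} Split $y$ into its entries of modulus above and below a level $t\ge C$. Flatness gives
\[
\|\Xi_A(\xi-\xi^\circ)y\|^2\le C\big(\psi(C/t^2)+\varepsilon_*+t^2\delta_1\big)n\le\delta^2n ,
\]
provided that $t$ is large and $\delta_1$ is small in terms of $\delta$. Since $\|\Psi B_A\|\le\delta$, Lemma \ref{lem:signal}(c) gives $\|\Psi\,\Xi_A(\xi)y\|^2\le C\delta^2n\le\delta n$. With Lemma \ref{lem:signal}(a), this shows that $yy^*$ is feasible.

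\emph{Feasible matrices of small norm have small trace.} Put
\[
Y=X_*\big(I+X_*/(\varepsilon_*n)\big)^{-1}.
\]
Then $0\preceq Y\preceq X_*$, so $Y$ is feasible, and $\|Y\|\le\varepsilon_*n$. It follows that $\tr Y\le Cn$ and, since $I-J$ has rank one, $\tr(B_AYB_A)\le C\varepsilon_*n$. By the choice of $\varepsilon_*$, we have $Y/\delta\in\mathcal X(B_A;\Lambda_j,\varepsilon_j)$. As $\hat v\le2\Delta n$, this gives
\[
\ip{\one-\xi}{c_A(Y)}\le2\Delta\delta n .
\]
Also $\tr((I-\Psi)Y)\le C\varepsilon_*n/\delta^2\le C\delta n$. Splitting with $\Psi$ and using the last constraint of Step 4, the Cauchy--Schwarz inequality gives
\[
\ip\xi{c_A(Y)}=\tr(\Xi_A(\xi)Y)\le C\sqrt\delta\,n .
\]
On the other hand, Lemma \ref{lem:one}(a),(c), the last claim of Lemma \ref{lem:sep} and flatness give
\[
\ip\one{c_A(Y)}\ge\Big(1-\frac{d+D}{w_0^2}\Big)\tr Y-C\sqrt{\varepsilon_*}\,n .
\]
By \eqref{eq:w0}, we conclude that $\tr Y\le C\sqrt\delta\,n$.

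\emph{Conclusion.} First-order optimality of $X_*$ in the direction of $yy^*$ reads
\[
y^*\big(I+X_*/(\varepsilon_*n)\big)^{-1}y\le\tr Y .
\]
The inverse is at least $1/2$ on the eigenvectors of $X_*$ that are not output. Hence $\dist(y,\mathcal V)^2\le C\sqrt\delta\,n$. By Lemma \ref{lem:signal}(b), $\dist(x,\mathcal V)\le(\mathsf e+C\delta^{1/4}+o(1))\sqrt n$ with probability at least $1-2\delta_1-o(1)$. This proves the theorem. \qed

\section{Proofs of the corollaries}

Let $\zeta=e^{2\pi i/k}$. For $|\alpha|=1$, encode each observed edge $u\to v$ by $\alpha$ at $(u,v)$ and $\bar\alpha$ at $(v,u)$. The signal is then $M=\alpha W+\bar\alpha W^T$. A bounded net in $\mathcal V$ turns Theorem \ref{thm:main} into a bounded list of vectors, one of which is within $\mathsf e\sqrt n$ of $x$. Here and below we omit errors that can be made arbitrarily small.

\begin{proof}[Proof of Corollary \ref{cor:cyc}]
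For $1\le j<k$ take $\alpha=\zeta^{-j}$. Then $M$ is the conjugate of $W+W^T$ by $\diag(\zeta^{j\tau(u)})$. Its leading eigenvector $(\chi_u\zeta^{j\tau(u)})_u$ is orthogonal to $\one$, so \eqref{eq:hyp} follows by interlacing. Consider all tuples $(y^1,\dots,y^{k-1})$ from the $k-1$ lists. One of them satisfies
\[
\sum_{u,j}|y^j_u-\chi_u\zeta^{j\tau(u)}|^2\le(k-1)\mathsf e^2n .
\]
Assign $u$ to the block $t$ that maximizes $\operatorname{Re}\sum_jy^j_u\zeta^{-jt}$. The vectors $(\zeta^{jt})_j$ have equal norms and mutual distance $\sqrt{2k}$. So a misclassified node contributes at least $k\chi_u^2/2$ to the sum, which proves the first claim.

If $\chi=\one$, let $p(u)$ be the projection on the probability simplex of the vector with entries $k^{-1}(1+\operatorname{Re}\sum_jy_u^j\zeta^{-jt})$. By Parseval's identity, the average of $\|p(u)-e_{\tau(u)}\|^2$ is at most $(1-1/k)\mathsf e^2$. Moreover $(1-p_{\tau(u)}(u))^2\le(1-1/k)\|p(u)-e_{\tau(u)}\|^2$. Drawing the labels independently from the laws $p(u)$ thus gives expected error at most $(1-1/k)\mathsf e$. Hoeffding's inequality gives the second claim.
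\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:acyc}]
Take $\alpha=-i$. The blocks have equal sizes, and the block-constant vectors form an invariant subspace on which $M$ acts as $-ip\,(\operatorname{sgn}(t-s))_{s,t}$. Centring subtracts $2(t-s)/k$ from $\operatorname{sgn}(t-s)$. The result is circulant, with zero diagonal and entries $1-2l/k$ for $t-s\equiv l\in\{1,\dots,k-1\}$. Since
\[
\sum_{l=1}^{k-1}(1-2l/k)\zeta^{jl}=i\cot(\pi j/k),\qquad1\le j<k,
\]
the vector $(\zeta^{j\tau(u)})_u$ is an eigenvector of $JMJ$ with eigenvalue $p\cot(\pi j/k)$. So \eqref{eq:hyp} holds with $r=k-1$, $\kappa=1$ and $x_u=\zeta^{\tau(u)}$. Round each coordinate of a listed vector to the nearest $k$th root of unity. A misclassified coordinate is at distance at least $\sin(\pi/k)$ from $x_u$, which proves the bound.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

We use the second-moment method, as in \cite{MNS}, with an extra step to enforce the degree bounds.

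Let $a$ be a large integer, let $b=(1+\eta)a^2$, and let $z$ be uniform in $\{\pm1\}^n$. In $G_0$, join each pair with $z_u\ne z_v$ with probability $2a/n$. In $H_0$, independently join each pair with probability $b/n$. Obtain $G$ by deleting the edges at nodes of $G_0$-degree above $d=4a$. Obtain $H$ in the same way from $H_0$, with threshold $D=(1+\eta/2)b$. Let $M$ and $N$ be the negatives of their adjacency matrices. The law of $N$ is invariant under relabelling, so we may take $A=M+N$.

We use \cite[Theorem 1.1]{LLV}. For independent edges of probability at most $d_0/n$, it states that with probability $1-o(1)$, after the edges at any $10n/d_0$ or fewer nodes are deleted, the adjacency matrix is within $O(\sqrt{d_0}+\sqrt{d'})$ in operator norm of the original expectation. Here $d'$ is the new maximum degree. Hence $\|M-a(zz^T-\one\one^T)/n\|=O(\sqrt a)$. So \eqref{eq:hyp} holds with $r=1$, $\kappa=1/2$, $\theta=O(\sqrt a)$ and $\gamma=\gamma_1=a-O(\sqrt a)$. For a suitable phase, $\|x-z\|^2=O(n/a)$. For large $a$, we get $\mathsf e\le1+\eta$.

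The matrix $A$ is determined by the graph $U=G_0\cup H_0$ and by the entries on its edges that differ from $-1$. With probability $1-o(1)$, there are at most $e^{-\Omega(a)}n$ such edges, among at most $bn$. This leaves at most $e^{\epsilon_an}$ possibilities, where $\epsilon_a\to0$ as $a\to\infty$. For each possibility, take the real parts of a bounded net of the unit sphere of $\mathcal V$. If $\dist(x,\mathcal V)^2\le(1-\eta)n$, one of these $O(e^{\epsilon_an})$ vectors $v=v(U)$ satisfies $\ip vz\ge c\sqrt n$, where $c=\sqrt\eta/2$.

Fix one such function $v(U)$, with $\|v\|\le1$. Given $z$, the edges of $U$ are independent, with probabilities $q-a'z_uz_{u'}/n$, where $a'=a(1-b/n)$ and $q=(a'+b)/n$. Let $L_z$ be the likelihood ratio with respect to the Erd\H os--R\'enyi law of parameter $q$, whose expectation we denote by $\mathbb E_0$. For large $n$,
\[
\mathbb E_0L_zL_{z'}=\prod_{u<u'}\Big(1+\frac{a'^2z_uz_{u'}z'_uz'_{u'}}{n^2q(1-q)}\Big)\le\exp\Big(\frac{\ip z{z'}^2}{2(1+\eta)n}\Big).
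\]
Let $\mu$ be the measure with weights $2^{-n}L_z$ on $\{z:\ip vz\ge c\sqrt n\}$, and let $|\mu|$ be its mass. The probability to be bounded is $\mathbb E_0|\mu|$. Since $\iint\ip z{z'}\,d\mu\,d\mu\ge c^2n|\mu|^2$, the pairs with $\ip z{z'}\ge c^2n/2$ have mass at least $c^2|\mu|^2/2$. For independent uniform $z,z'$, Hoeffding's inequality gives $\mathbb P(\ip z{z'}=t)\le e^{-t^2/2n}$. Therefore
\[
(\mathbb E_0|\mu|)^2\le\frac2{c^2}\sum_{c^2n/2\le t\le n}\exp\Big(-\frac{\eta\,t^2}{2(1+\eta)n}\Big)\le\frac{2n}{c^2}\,e^{-\eta c^4n/16}.
\]
This exponential rate does not depend on $a$. For large $a$, a union bound over the $O(e^{\epsilon_an})$ vectors completes the proof. \qed

\end{document}
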